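\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\emph{Proof}:}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A Short Proof for Low-Memory Adaptive Prefix Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Gagie, Karpinski and Nekrich on adaptive
prefix coding over a large alphabet. For any constants $\lambda\ge 1$ and
$\epsilon>0$, we encode a string $s$ of length $n$ over an alphabet of size
$\sigma$ in one pass, with $O(\sigma^{1/\lambda+\epsilon})$ bits of memory, in
at most
$\lambda nH(s)+(\lambda\log_2\frac43+2)n+O(\sigma^{1/\lambda}\log\sigma)$ bits,
where $H(s)$ is the zeroth-order entropy. On a word RAM with
$\Theta(\log\sigma)$-bit words, each character is encoded and decoded in $O(1)$
worst-case time. This also answers their question whether linear time is
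possible within this memory bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives a simple adaptive prefix coder, with a short analysis, for
alphabets that are too large to keep a counter for every character. An adaptive
prefix coder writes a self-delimiting codeword for each character before it
reads the next one, using a code that depends only on the characters already
read. Throughout, $s$ is a string of length $n$ over $\{0,\dots,\sigma-1\}$,
where $\sigma\ge2$, and $\log$ is the binary logarithm. The entropy of $s$ is
$H=H(s)=\sum_a\frac{f_a}{n}\log\frac{n}{f_a}$, where $a$ ranges over the
characters that occur in $s$ and $f_a$ counts their occurrences.

With memory at least linear in $\sigma$, the problem is well understood. The
adaptive Huffman coders of Knuth~\cite{Knu85} and Vitter~\cite{Vit87} take time
proportional to the length of the encoding. Turpin and Moffat~\cite{TM01}
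gained speed by rounding frequencies geometrically and using a canonical
code~\cite{SK64}. When $\sigma$ is small enough compared to $n$, Karpinski and
Nekrich~\cite{KN09} encode $s$ in $(H+1)n+o(n)$ bits and $O(n)$ time. Gagie and
Nekrich~\cite{GN09} reach this length with $O(1)$ worst-case time to encode or
decode a character, by rebuilding fusion trees in the background.
Gagie~\cite{Gag21} later obtained $O(n)$ time with lookup tables alone, for
$\sigma=o(n^{1/2}/\log n)$.

Gagie and Manzini~\cite{GM07} studied one-pass compression in less memory. They
achieved $\lambda nH+O(n)+O(\sigma^{1/\lambda}\log\sigma)$ bits by arithmetic
coding of separate chunks of $s$, and showed that for $\lambda>1$ such a bound
is impossible with $O(\sigma^{1/\lambda-\epsilon})$ bits of memory. The
corresponding result for adaptive prefix codes is due to Gagie, Karpinski and
Nekrich~\cite[Theorem~1]{GKN08}. It states that, for constants $\lambda\ge1$
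and $\epsilon>0$, one pass and $O(\sigma^{1/\lambda+\epsilon})$ bits of memory
suffice for an encoding of
\begin{equation}\label{eq:gkn}
\lambda nH+(\lambda\ln2+2+\epsilon)n+O(\sigma^{1/\lambda}\log^2\sigma)
\end{equation}
bits.\footnote{The proof in~\cite{GKN08} uses Stirling's formula in the form
$\log f!\ge f\log f-f\ln2$, which fails for $f=4$. With the correct coefficient
it gives $\lambda/\ln2$ in place of $\lambda\ln2$. We prove~\eqref{eq:gkn} as
stated. As usual, we read $O(n\log H)$ as $O(n\log(H+2))$.}
Encoding and decoding take $O(\log\log\sigma)$ time for any character and
$O(n\log H)$ time in all. A randomized version uses
$O(\sigma^{1/\lambda}\log^2\sigma)$ bits of memory and $O(n\log H)$ expected
time. Their proof, the only one we know of, counts characters in a sliding
window, classifies them as frequent or infrequent, and maintains a code with
Moffat's partial-sums structure~\cite{Mof90}. The length is bounded by a
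three-case analysis and Stirling's formula, and the time by a charging argument
and Jensen's inequality.

We prove the theorem, with somewhat better bounds, without these ingredients.
Two observations take their place. First, the coder can forget everything after
each block of $\Theta(\sigma^{1/\lambda})$ characters, and spell out only the
first occurrence of each character in a block. A character that occurs at all
contributes at least about $(\log\sigma)/\lambda$ bits to the total entropy of
the block, so the factor $\lambda$ pays for spelling it out. Second, there are
only $O(\log\sigma)$ codeword lengths, so we can afford to allot code space to
them in units of $\Theta(1/\log\sigma)$. The whole allotment, written in unary,
then fits in $O(1)$ machine words. Every step takes constant time, and no
amortized analysis is needed.

The remaining ideas are borrowed. Independent blocks appear in~\cite{GM07} and
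geometrically rounded frequencies in~\cite{TM01}. An escape codeword for new
characters is classical~\cite{Knu85}, and a variant with an escape is suggested
without analysis in~\cite{GKN08}. The fact that each distinct character forces
some entropy is also known; see, e.g.,~\cite[Chapter~4]{Gag09}. As
in~\cite{GKN08,GN09}, we keep one list of characters for each codeword length,
and as in~\cite{GKN08} we use a trie as a dictionary and sum the entropy over
blocks.

Section~\ref{sec:prelim} contains two elementary data structures.
Section~\ref{sec:adaptive} describes the coder, and Section~\ref{sec:analysis}
bounds the length of its output.

\section{Preliminaries}\label{sec:prelim}

We work on a RAM with $\Theta(\log\sigma)$-bit words. Arithmetic, shifts,
bitwise operations, and reading or writing up to one word of a stream take
$O(1)$ time. A constant number of integer parameters that depend only on
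$\sigma$, $\lambda$ and $\epsilon$ are given with the program. Hidden constants
may depend on $\lambda$ and $\epsilon$. In this section $w=O(\log\sigma)$ is a
positive integer.

At the cost of a constant factor in time and space, we may assume that the
working memory can be set to zero in $O(1)$ time~\cite[Exercise~2.12]{AHU74}.
To arrange this, keep a stack of the addresses written since the last clearing,
and let each written cell point to its stack entry. A cell counts as zero
unless it points to a current entry that holds its address, so emptying the
stack clears the memory.

\begin{lemma}\label{lem:dict}
A dictionary of at most $2^w$ characters, each with a pointer attached, can
support lookups and insertions in $O(1)$ worst-case time with
$O(2^w\sigma^{\epsilon/2})$ words, or in $O(1)$ expected time with $O(2^w)$
words.
\end{lemma}
\begin{proof}
Write the characters in base $2^{\lceil(\epsilon/2)\log\sigma\rceil}$ and store
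them in a trie. It has constant depth, and hence $O(2^w)$ nodes. Each node is
an array of $O(\sigma^{\epsilon/2})$ pointers, taken from cleared memory when
it is first needed. For the second bound, use hashing with chaining into $2^w$
buckets. A random hash function under which two given keys collide with
probability $O(2^{-w})$ can be drawn and evaluated in $O(1)$ time and stored in
$O(1)$ words~\cite{DHKP97}.
\end{proof}

The next lemma uses the standard unary representation of partial sums (see,
e.g.,~\cite{RRS07}).

\begin{lemma}\label{lem:sums}
Let $c_1,\dots,c_w$ be non-negative integers whose sum is always $O(w)$, and
let $b_k=c_1+\dots+c_{k-1}$. They can be stored in $O(1)$ words so that each of
the following takes $O(1)$ time:
\begin{itemize}
\item computing $b_k$ from $k$;
\item finding the $k$ with $b_k\le y<b_{k+1}$, for an integer $0\le y<b_{w+1}$;
\item assigning a new value to one $c_k$, or zero to all of them.
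\end{itemize}
The operations use a fixed table that takes $O(2^w)$ time and words to build.
\end{lemma}
\begin{proof}
Store the $O(w)$-bit string $B=1\,0^{c_1}\,1\,0^{c_2}\cdots1\,0^{c_w}\,1$. Its
$k$th one is at position $b_k+k$. If $b_k\le y<b_{k+1}$, its $(y+1)$st zero is
at position $y+1+k$. To change $c_k$, replace the run between the $k$th and
$(k+1)$st ones by shifts and masks; to reset, put $B=1^{w+1}$. So we only need
to locate the $i$th zero or one of $B$. Tabulate the number and positions of
the zeros and ones of every $\lceil w/2\rceil$-bit string, in
$O(w2^{w/2})=O(2^w)$ time and words, and scan $B$ in $O(1)$ pieces of that
length.
\end{proof}

\section{Adaptive coding}\label{sec:adaptive}

Put
\[
w=\lceil(\log\sigma)/\lambda\rceil+4,\qquad
M=2^w=\Theta(\sigma^{1/\lambda}),\qquad \ell=3M/4,
\]
and cut $s$ into blocks of $\ell$ characters, the last of which may be shorter.
The first block is copied with $\lceil\log\sigma\rceil$ bits per character,
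while the encoder and the decoder build the table of Lemma~\ref{lem:sums} at
$O(1)$ steps per character. Each later block starts from cleared memory, apart
from this table, and is encoded by the following rule.

\begin{quote}
Suppose the next character has occurred $r$ times so far in this block. If
$r=0$, write $111$ and then the character in $\lceil\log\sigma\rceil$ bits.
Otherwise write its current codeword, which has length
$w-\lfloor\log r\rfloor$.
\end{quote}

\paragraph{The codewords.}
Since $r\le\ell<2^w$, the length $k=w-\lfloor\log r\rfloor$ lies between $1$
and $w$, and $2^{-k}\le r/M$. We list the $n_k$ characters whose current length
is $k$ in an array $A_k[0..n_k-1]$. The counts add up to at most $\ell$, so
$\sum_k n_k2^{-k}\le3/4$.

Let $P$ be the power of two with $8w\le P<16w$. Put
$c_k=\lceil Pn_k2^{-k}\rceil$ and $b_k=c_1+\dots+c_{k-1}$. Then
\[
b_{w+1}\le 3P/4+w\le 7P/8 ,
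\]
so we can store the $c_k$ by Lemma~\ref{lem:sums}. We give the character
$A_k[j]$ the interval
\begin{equation}\label{eq:interval}
\left[\frac{b_k}{P}+\frac{j}{2^k},\ \frac{b_k}{P}+\frac{j+1}{2^k}\right)
\ \subseteq\ \left[\frac{b_k}{P},\ \frac{b_{k+1}}{P}\right).
\end{equation}
The number $b_k/P$ is a multiple of $2^{-k}$. This is clear if $2^k\ge P$. If
$2^k<P$, then no rounding occurs in $c_i$ for $i<k$, and so
$b_k/P=\sum_{i<k}n_i2^{-i}$. Hence the interval of $A_k[j]$ consists of the
binary fractions that begin with a certain $k$-bit string, and we take this
string as the codeword. The intervals are disjoint and lie in $[0,7/8)$.
Therefore the codewords, together with $111$, form a prefix code.

\paragraph{Encoding and decoding.}
Each character seen in the block has a record holding the character, its count
$r$, and its position $(k,j)$. Both $A_k[j]$ and a dictionary from
Lemma~\ref{lem:dict} point to this record. The encoder looks up the next
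character and, if it is present, computes its codeword
from~\eqref{eq:interval}.

If the decoder sees $111$, it reads the character that follows. Otherwise it
regards the next $w$ bits, padded with zeros at the end of the encoding, as a
binary fraction $x$. Whatever bits follow the codeword, $x$ lies in the
interval of the encoded character. So Lemma~\ref{lem:sums} with
$y=\lfloor Px\rfloor$ gives $k$, and then $j=\lfloor2^k(x-b_k/P)\rfloor$. The
decoder outputs the character $A_k[j]$ and advances by $k$ bits.

\paragraph{Updating.}
Both sides now make the same update. A new character gets a record with $r=1$,
enters the dictionary, and is appended to $A_w$. For any other character we
increment $r$. If $r$ becomes a power of two, we move the character from $A_k$
to the end of $A_{k-1}$, and fill the hole, if there is one, with the last
entry of $A_k$. At most two records, two of the $n_k$ and two of the $c_k$
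change.

Each character thus takes $O(1)$ dictionary operations and $O(1)$ further time.
Since $n_k\le2^k$, the arrays occupy $O(M)$ words in all, as do the records and
the table. Adding the dictionary, and noting that
$\sigma^{\epsilon/2}\log\sigma=O(\sigma^\epsilon)$, we have proved the
following.

\begin{lemma}\label{lem:time}
The coder makes one pass, encodes and decodes each character in $O(1)$
worst-case time, and uses $O(\sigma^{1/\lambda+\epsilon})$ bits of memory. With
the randomized dictionary it produces the same encoding in $O(1)$ expected time
per character and uses $O(\sigma^{1/\lambda}\log\sigma)$ bits of memory.
\end{lemma}

\section{Analysis}\label{sec:analysis}

It remains to count the bits written. Since $\log\frac43<0.42<\ln2$, the
following theorem implies~\eqref{eq:gkn} and all the other bounds
of~\cite[Theorem~1]{GKN08}.

\begin{theorem}\label{thm:main}
For any constants $\lambda\ge1$ and $\epsilon>0$, there is a one-pass adaptive
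prefix coder that encodes every string $s$ of length $n$ over
$\{0,\dots,\sigma-1\}$ in at most
\[
\lambda nH(s)+\left(\lambda\log\tfrac43+2\right)n
+O(\sigma^{1/\lambda}\log\sigma)
\]
bits. On the word RAM of Section~\ref{sec:prelim}, encoding and decoding take
$O(1)$ worst-case time per character and $O(\sigma^{1/\lambda+\epsilon})$ bits
of memory. With randomization, they take $O(1)$ expected time per character and
$O(\sigma^{1/\lambda}\log\sigma)$ bits of memory.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:time} gives the time and memory bounds. Fix a full block $s'$
other than the first, and a character that occurs $f\ge1$ times in it. We claim
that these occurrences cost at most
\begin{equation}\label{eq:char}
\lambda f\log(M/f)+2f
\end{equation}
bits. The first one costs $3+\lceil\log\sigma\rceil\le\lambda w$ bits. We
charge it $w$ bits for now and set aside $(\lambda-1)w$.

Write $f=2^{h+\theta}$, with $h$ an integer and $0\le\theta<1$. For
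$0\le r<f$, the occurrence with $r$ predecessors is charged $w-h$ bits, plus
one bit for each $i\in\{1,\dots,h\}$ such that $r<2^i$. The charges therefore
add up to
\[
f(w-h)+\sum_{i=1}^h2^i
\ <\ f\log\frac Mf+f\,(\theta+2^{1-\theta})
\ \le\ f\log\frac Mf+2f .
\]
The last step holds because $\theta+2^{1-\theta}$ is convex and equals $2$ at
both ends of $[0,1]$.

The function $x\log(M/x)$ is concave. It equals $w$ at $x=1$, and at $x=\ell$
it equals $\frac34M\log\frac43>M/4\ge w$, since $w\ge4$. So it is at least $w$
throughout $[1,\ell]$, and the amount set aside is at most
$(\lambda-1)f\log(M/f)$. This proves~\eqref{eq:char}.

Now sum~\eqref{eq:char} over the distinct characters of $s'$. Since
$\log(M/f)=\log(\ell/f)+\log\frac43$, the block costs at most
\[
\lambda\ell H(s')+\left(\lambda\log\tfrac43+2\right)\ell
\]
bits. The distribution of characters in $s$ is the average of the distributions
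in its blocks, weighted by length. By the concavity of entropy, the terms
$\ell H(s')$ thus add up to at most $nH(s)$. Finally, the first block and a
possible incomplete last block cost
$O(\ell\log\sigma)=O(\sigma^{1/\lambda}\log\sigma)$ bits.
\end{proof}

\section{Summary}

The theorem of Gagie, Karpinski and Nekrich follows from a coder that restarts
after every $\Theta(\sigma^{1/\lambda})$ characters and shortens a codeword by
one bit whenever its count doubles. The length analysis reduces to the single
estimate~\eqref{eq:char}, which holds for rare and common characters alike. On
a word RAM the coder runs in $O(n)$ time with
$O(\sigma^{1/\lambda+\epsilon})$ bits of memory, which settles the open problem
at the end of~\cite{GKN08}.

\end{document}
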